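\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\title{Compound Krylov subspace methods beyond the Conjugate Gradient bound: layered systems and checkerboard coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We improve the error estimate of Autio and Hannukainen for compound Krylov subspace solutions of $A(\sigma)x=b$, where $A$ is linear and $A(\sigma)$ is symmetric and positive definite with condition number $\kappa$. Their estimate requires a subspace of order $\sqrt\kappa\log(1/\eps)$ for relative accuracy $\eps$. Suppose that $A(\sigma)$ is a positive combination of matrices from the same family that have nested ranges and spectra in $\{0\}\cup[\gamma,1]$. We prove that order $O(\gamma^{-1}\log(1/\eps)+\gamma^{-1/2}\log\kappa)$ then suffices. This holds for the exact subspaces, and for both kinds of approximate subspaces if the cut-off tolerances are exponentially small in the order. For the exact subspaces and $\gamma\le1/16$, $\kappa\ge6$, $\eps\le1/4$, the smaller of the two orders is optimal in the worst case, up to an absolute factor. For scalar checkerboard coefficients in two and three dimensions, discretised by linear elements on quasi-uniform meshes, no spectral assumption is needed. There, an order that is logarithmic in the contrast and in $1/\eps$, and polylogarithmic in the number of cells and the inverse mesh size, suffices. In two dimensions the resulting approximate subspaces have dimension linear in the number of cells, up to polylogarithmic factors.
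\end{abstract}

\section{Introduction}

Let $A:\R^s\to\R^{n\times n}$ be linear, let $0\ne b\in\R^n$, and suppose that $A(\sigma)$ is symmetric and positive definite (s.p.d.) for all $\sigma$ in a parameter set $S$. We study how well a single subspace of $\R^n$ approximates the solutions of
\begin{equation}\label{eq:sys}
A(\sigma)x(\sigma)=b,\qquad \sigma\in S .
\end{equation}
The standard example is the finite element (FE) discretisation of a diffusion equation whose conductivity equals $\sigma_i$ on the $i$th subdomain. After preconditioning by the Laplacian, the condition number $\kappa$ of $A(\sigma)$ is governed by the contrast $\max_i\sigma_i/\min_i\sigma_i$.

Several constructions of such subspaces have been analysed. Bachmayr and Cohen \cite{BC} use the Neumann series, whose rate deteriorates with the contrast. Bases built from Krylov iterations are studied in \cite{LZZ}, and bases built from snapshots of a one-parameter problem in \cite{HT}. Cohen, Dahmen, Dolbeault and Somacal \cite{CDDS} obtain bounds that are uniform in the contrast, for a fixed partition satisfying a geometric condition. Their spaces combine expansions around many parameter values, including infinite ones, and their dimension bounds grow exponentially with $s$.

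This work concerns the compound Krylov (CK) subspaces of Autio and Hannukainen \cite{AH}, which are generated from $b$ by multiplications with matrices of the family $A$ alone. The main theorems of \cite[Sections 3.2 and 3.3]{AH} state that the subspace solution $\hat x_j(\sigma)$ of order $j$ satisfies
\begin{equation}\label{eq:old}
\|x(\sigma)-\hat x_j(\sigma)\|_{A(\sigma)}\le 2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^j\|x(\sigma)\|_{A(\sigma)}+tol ,
\end{equation}
where $tol$ accounts for low-rank truncation. The proof compares $\hat x_j(\sigma)$ with the Chebyshev candidate from the analysis of the Conjugate Gradient (CG) method. The later article \cite{AH2} is based on the Neumann series. We know of no earlier estimate for CK subspaces that improves on the rate in \eqref{eq:old}.

A CK subspace also contains products of \emph{different} matrices of the family applied to $b$. We show that these products implicitly provide a preconditioner adapted to each $\sigma$, with no change to the method. There are three results.
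\begin{enumerate}
\item Suppose that $\sigma$ has gap $\gamma$ in the sense of Definition~\ref{def:gap}. For suitably small cut-off tolerances, the relative error is at most
\[
6e^{-c\gamma j}+2\kappa e^{-c\sqrt\gamma j}
\]
with an absolute constant $c>0$ (Theorem~\ref{thm:main}). For fixed $\gamma$, the required order falls from $\sqrt\kappa\log(1/\eps)$ to $\log(\kappa/\eps)$, whatever the number of parameters.
\item This estimate and \eqref{eq:old} together determine the worst-case order of the exact subspaces up to an absolute factor, for $\gamma\le1/16$, $\kappa\ge6$ and $\eps\le1/4$ (Theorem~\ref{thm:sharp}). The transition between them occurs at $\kappa\approx\gamma^{-2}$.
\item For the checkerboard problem of Section~\ref{sec:fem} with arbitrary conductivities in $[1,a]$, we obtain a rate that is independent of $a$ and depends only polylogarithmically on $s$ and the mesh size (Theorem~\ref{thm:board}). In two dimensions we also prove stretched exponential decay of the singular values of the linearisation matrices, and hence a dimension bound (Theorem~\ref{thm:dim}). This partly answers the question on singular value decay raised in \cite{AH}.
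\end{enumerate}

Several ingredients are borrowed. Sorting weights into layers is familiar from weighted least squares \cite{VY,BV}. Extension theorems underlie contrast-robust iterations such as those of \cite{BK,GKK}, which treat one coefficient at a time. Polynomials in non-commuting matrices describe multipreconditioned GMRES \cite{GRS}. The norms in Section~\ref{sec:ck} are variants of those of approximation algebras \cite{GK}, and Section~\ref{sec:board} uses standard tools from domain decomposition \cite{TW}.

Section~\ref{sec:bg} collects the background. The general estimate and its sharpness are proved in Section~\ref{sec:ck}. Section~\ref{sec:board} treats the checkerboard, Section~\ref{sec:comp} discusses tolerances and dimensions, and Section~\ref{sec:con} concludes.

\section{Background}\label{sec:bg}

We write $\|\cdot\|$ for the Euclidean and spectral norms. The positive constants $c$ and $C$ may change from line to line. They are absolute, except in statements about finite elements, where they may depend on the shape regularity and quasi-uniformity of the mesh.

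\subsection{Linear matrix-valued functions}

Write $A(\sigma)=\sum_{i=1}^s\sigma_iA_i$, and $A_J=\sum_{i\in J}A_i$ for an index set $J$.

\begin{definition}\label{def:gap}
Let $0<\gamma\le1$. A symmetric matrix has \emph{gap} $\gamma$ if its spectrum lies in $\{0\}\cup[\gamma,1]$. A \emph{layered decomposition with gap $\gamma$} of an s.p.d.\ matrix $B$ is a representation
\[
B=\sum_{k=1}^pw_kB_k,\qquad w_k>0,\qquad \range B_1\subset\dots\subset\range B_p ,
\]
in which every $B_k$ has gap $\gamma$. A parameter $\sigma\in S$ has \emph{gap $\gamma$ and radius $R$} if $A(\sigma)$ has such a decomposition with $B_k=A(\omega_k)$ and $\|\omega_k\|\le R$.
\end{definition}

Taking a single layer shows that every $\sigma\in S$ has gap $1/\kappa$. Much larger gaps can occur if $\{A_i\}$ is a \emph{partition of the identity}, by which we mean that the $A_i$ are symmetric positive semidefinite and sum to $I$. Let $\sigma\ge0$ have the distinct positive entries $t_1>\dots>t_p$, and put $t_{p+1}=0$. Then
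\begin{equation}\label{eq:cake}
A(\sigma)=\sum_{k=1}^p(t_k-t_{k+1})A_{J_k},\qquad J_k=\{i:\sigma_i\ge t_k\},
\end{equation}
is a layered decomposition with radius $\sqrt s$. Its gap depends only on the ordering of the entries of $\sigma$, and not on their sizes.

We verify gaps by the following criterion. A symmetric $B$ with $0\le B\le I$ has gap $\gamma$ if
\begin{equation}\label{eq:crit}
\text{for every $u$ there is $v$ with } u-v\in\ker B\text{ and }\gamma\|v\|^2\le u^TBu .
\end{equation}
Indeed, $\|u\|\le\|v\|$ whenever $u\perp\ker B$.

\subsection{Application in FEM}\label{sec:fem}

Let $d\in\{2,3\}$ and $N\ge2$. Divide $\Omega=(0,N)^d$ into $s=N^d$ open unit cubes $\Omega_i$, called \emph{cells}. Let $V_{FE}\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions on a shape-regular, quasi-uniform simplicial mesh of size $h$ that resolves the cells. Thus $h$ is measured relative to the cell size. We identify $V_{FE}$ with $\R^n$ so that
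\[
\|u\|=\|\nabla u\|_{L^2(\Omega)},\qquad u^TA_iv=\int_{\Omega_i}\nabla u\cdot\nabla v ,
\]
and take $S=[1,a]^s$. Up to scaling, this is the split-preconditioned checkerboard system of \cite{AH}, with cubic cells. The $A_i$ form a partition of the identity, and $I\le A(\sigma)\le aI$. Put
\[
\ell_N=1+\log N,\qquad \ell_h=1+\log(2/h).
\]
We use the following known facts.
\begin{itemize}
\item[(F1)] If $w\in H_0^1(\Omega)$ agrees with a member of $V_{FE}$ on a union of cells, then some $v\in V_{FE}$ agrees with $w$ there and satisfies $\|v\|\le C\|\nabla w\|_{L^2(\Omega)}$. One takes the Scott--Zhang interpolant \cite{SZ}, with averaging faces in that closed union for its nodes in $\Omega$.
\item[(F2)] For Lipschitz $\theta$, $u\in V_{FE}$ and an element $E$, the nodal interpolant satisfies
\[
\|\nabla I_h(\theta u)\|_{L^2(E)}\le C\|\theta\|_{L^\infty(E)}\|\nabla u\|_{L^2(E)}+C\|\nabla\theta\|_{L^\infty(E)}\|u\|_{L^2(E)} .
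\]
This follows by taking differences of nodal values.
\item[(F3)] Let $\Gamma$ be a vertex, open edge or open face of $\Omega_i$, and let $u\in V_{FE}$. Let $v_\Gamma\in V_{FE}$ be the function of least norm that equals $u$ at the nodes of $\Gamma$ and vanishes at all other nodes on cell boundaries. Then $\|v_\Gamma\|\le C\ell_h\|u\|_{H^1(\Omega_i)}$. These are the cut-off estimates of substructuring theory; see \cite{BPS} and \cite[Section 4.6]{TW}.
\item[(F4)] If $w\in H^1_0(\Omega)$ is extended by zero and $Q$ is a cube of side $t\ge1$, then
\[
t^{-2}\|w\|^2_{L^2(Q)}\le C\ell_N\|\nabla w\|^2_{L^2(\Omega)} .
\]
This is H\"older's inequality combined with $\|w\|_{L^6}\le C\|\nabla w\|_{L^2}$ for $d=3$, and with $\|w\|_{L^p}\le C\sqrt p\,N^{2/p}\|\nabla w\|_{L^2}$, $p=2\ell_N$, for $d=2$.
\end{itemize}

\subsection{Subspace methods}

The subspace solution of \eqref{eq:sys} from $V\subset\R^n$ is the orthogonal projection $\hat x$ of $x=x(\sigma)$ onto $V$ in the norm $\|v\|_{A(\sigma)}=(v^TA(\sigma)v)^{1/2}$. Hence, with $\dist$ denoting Euclidean distance,
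\begin{equation}\label{eq:best}
\|x-\hat x\|_{A(\sigma)}\le\|x-y\|_{A(\sigma)}+\|A(\sigma)\|^{1/2}\dist(y,V)\qquad\text{for all }y\in\R^n .
\end{equation}
We shall combine this with $\|b\|\le\|A(\sigma)\|^{1/2}\|x\|_{A(\sigma)}$.

\subsection{The Conjugate Gradient polynomials}

Let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$. For $0<\gamma\le1$ and $g=\gamma/2$, put
\[
q_m(t)=\mathsf T_m\Big(\frac{1+g-2t}{1-g}\Big)\Big/\mathsf T_m\Big(\frac{1+g}{1-g}\Big).
\]
Then $q_m(0)=1$, and the usual CG estimate gives
\begin{equation}\label{eq:cheb}
|q_m(t)|\le2e^{-m\sqrt\gamma}\qquad\text{for }t\in[\gamma/2,1].
\end{equation}
The roots of $q_m$ are positive. The absolute values of its coefficients therefore sum to $q_m(-1)\le\mathsf T_m(7)\le14^m$.

\section{Compound Krylov subspaces}\label{sec:ck}

We first recall the subspaces and introduce a norm that measures how well they reproduce the action of a matrix on $b$. We then bound this norm for projections and for inverses.

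\subsection{Linearisation process}

Following \cite{AH}, put $L(Y)=[A_1Y\ \cdots\ A_sY]$. The \emph{linearisation matrices} are $L_0=b$ and $L_k=L(L_{k-1})$. Let $\operatorname{tr}_\delta Y$ be obtained from the singular value decomposition of $Y$ by discarding the singular values smaller than $\delta$.

\begin{definition}[\cite{AH}]
Given cut-off tolerances $\delta_k\ge0$, let $\widehat L_0=b$ and $\widehat L_k=\operatorname{tr}_{\delta_k}L(\widehat L_{k-1})$. The approximate CK subspaces of order $j$, of the first and second kind, are
\[
CK^1_j=\spn\{b\}+\sum_{k=1}^{j-1}\range(\operatorname{tr}_{\delta_k}L_k),\qquad CK_j^2=\sum_{k=0}^{j-1}\range\widehat L_k .
\]
If all $\delta_k=0$, both equal the exact subspace $CK_j$.
\end{definition}

From now on $V_j$ is any one of these spaces and $\hat x_j(\sigma)$ is the subspace solution from $V_j$. Fix $R>0$ and put
\begin{equation}\label{eq:eta}
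\Delta_j=\sum_{k=1}^{j-1}\delta_kR^k,\qquad \eta_j=1+e^j\Delta_j/\|b\| .
\end{equation}

\begin{definition}
A \emph{letter} is a matrix $A(\omega)$ with $\|\omega\|\le R$ and $\|A(\omega)\|\le1$. Let $\mathcal K_k$ be the absolutely convex hull of the products of at most $k$ letters, including the empty product $I$. Let $\mathcal B_k=\{T\in e^k\mathcal K_k:\|T\|\le1\}$. For $0<\tau\le1$, define
\[
[T]_\tau=\inf\Big\{\sum_\nu c_\nu e^{\tau k_\nu}\ :\ T=\sum_\nu c_\nu T_\nu,\ c_\nu\ge0,\ T_\nu\in\mathcal B_{k_\nu}\Big\}\in[0,\infty],
\]
where the sums are finite or countable.
\end{definition}

The sets $\mathcal K_k$ are compact and increasing, and $\mathcal B_k\mathcal B_l\subset\mathcal B_{k+l}$. Thus $[\cdot]_\tau$ is homogeneous, countably subadditive, submultiplicative and nondecreasing in $\tau$. Also $[I]_\tau=1$, and $[T]_\tau\le e$ for every letter $T$.

\begin{lemma}\label{lem:dist}
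For every matrix $T$,
\[
\dist(Tb,V_j)\le\eta_je^{-\tau j}[T]_\tau\|b\| .
\]
\end{lemma}

\begin{proof}
Take letters $A(\omega_1),\dots,A(\omega_k)$ with $k<j$. Put $y_0=1$ and $y_l=\omega_l\otimes y_{l-1}$, so that $\|y_l\|\le R^l$. Since $L(Y)(\omega\otimes y)=A(\omega)Yy$, we have $A(\omega_k)\cdots A(\omega_1)b=L_ky_k$. For $k\ge1$ this vector is within $\delta_kR^k$ of $CK_j^1$. For the second kind,
\[
\|(L_l-\widehat L_l)y_l\|\le\|A(\omega_l)\|\,\|(L_{l-1}-\widehat L_{l-1})y_{l-1}\|+\delta_lR^l ,
\]
so it is within $\Delta_j$ of $CK_j^2$.

By convexity, every $T\in\mathcal B_k$ with $k<j$ satisfies $\dist(Tb,V_j)\le e^k\Delta_j\le e^{\tau(k-j)}e^j\Delta_j$. For $T\in\mathcal B_k$ with $k\ge j$, we have $\dist(Tb,V_j)\le\|b\|\le e^{\tau(k-j)}\|b\|$. Summing over a representation of a general $T$ proves the claim.
\end{proof}

\subsection{Approximation of projections}

A large value of $[T]_\tau$ can be traded for a logarithmic reduction of $\tau$.

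\begin{lemma}\label{lem:interp}
Let $\|T\|\le\mu$ and $[T]_\tau\le M$, where $0<\mu\le M$. Then
\[
[T]_{\theta\tau}\le13\mu^{1-\theta}M^\theta\qquad\text{for }0<\theta\le1 .
\]
In particular, $[T]_{\tau/\log M}\le36$ if $\mu=1$ and $M\ge e$.
\end{lemma}

\begin{proof}
By scaling, let $\mu=1$. Choose a representation with $\sum c_\nu e^{\tau k_\nu}\le2M$, and an integer $k$ with $2M\le e^{\tau k}\le2eM$. Write $T=T'+T''$, where $T'$ collects the terms with $k_\nu\le k$. Then
\[
\|T''\|\le2Me^{-\tau k}\le1,\qquad [T'']_{\theta\tau}\le2Me^{-(1-\theta)\tau k}\le(2M)^\theta .
\]
Hence $\|T'\|\le2$. Moreover $T'\in e^k\mathcal K_k$, because $\sum_{k_\nu\le k}c_\nu e^{k_\nu}\le2Me^{(1-\tau)k}\le e^k$. Thus $T'/2\in\mathcal B_k$ and $[T']_{\theta\tau}\le2(2eM)^\theta$. The claim follows from $2+4e<13$.
\end{proof}

\begin{lemma}\label{lem:limit}
Let $M\ge e$ and $0<\gamma\le1$.
\begin{itemize}
\item[(i)] Suppose that $\|T-X_m\|\le\mu e^{-m\sqrt\gamma}$ and $[X_m]_\tau\le\mu M^m$ for all $m\ge0$. Then $[T]_{\tau'}\le C\mu$ for $\tau'=\tau\sqrt\gamma/(8\log M)$.
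\item[(ii)] Suppose that $B$ has gap $\gamma$ and $[B]_\tau\le M$. Then the orthogonal projections $P$ onto $\ker B$ and onto $\range B$ satisfy $[P]_{\tau'}\le C$ for $\tau'=c\tau\sqrt\gamma/\log M$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), let $r=\lceil\gamma^{-1/2}\rceil$ and $Y_l=X_{r(l+1)}-X_{rl}$. Then $\|Y_l\|\le2\mu e^{-l}$ and $[Y_l]_\tau\le2\mu M^{r(l+1)}$. The number $\theta=\tau'/\tau$ satisfies $\theta\le1/8$ and $\theta r\log M\le1/4$. Lemma~\ref{lem:interp} gives
\[
[Y_l]_{\tau'}\le26\mu e^{-7l/8+(l+1)/4} .
\]
These bounds are summable, and $T=X_0+\sum_{l\ge0}Y_l$.

For (ii), apply (i) to the projection $T$ onto $\ker B$ and to $X_m=q_m(B)$, using \eqref{eq:cheb} and $[X_m]_\tau\le(14M)^m$. The other projection is $I-T$.
\end{proof}

\subsection{Approximation of the inverse}

The next lemma is the central step. The range projections of the layers define a preconditioner. Estimating the preconditioned matrix as a whole would cost a power of $\kappa$ in every iteration. We estimate its dyadic blocks instead, so that this cost occurs only once.

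\begin{lemma}\label{lem:inverse}
Let $B=\sum_{k=1}^pw_kB_k$ be a layered decomposition with gap $\gamma$, and suppose that $[B_k]_\tau\le36$ for all $k$. Then there are matrices $X_m$, $m\ge0$, such that
\begin{equation}\label{eq:Xm}
\|B^{1/2}(B^{-1}-X_m)B^{1/2}\|\le2e^{-m\sqrt\gamma},\qquad [X_m]_{c\tau\sqrt\gamma}\le C^m\|B^{-1}\| .
\end{equation}
Consequently, $[B^{-1}]_{c\tau\gamma}\le C\|B^{-1}\|$.
\end{lemma}

\begin{proof}
Put $t_k=w_k+\dots+w_p$ and scale $B$ so that $t_1=1$. Let $P_k$ be the orthogonal projection onto $\range B_k$, and let $P_0=0$. Since $B$ is definite, $P_p=I$. For $\nu\ge0$ put
\[
E_\nu=\sum_{k:\ 2^{-\nu-1}<t_k\le2^{-\nu}}(P_k-P_{k-1}),\qquad D=\sum_\nu2^{-\nu}E_\nu .
\]
The $E_\nu$ are mutually orthogonal projections with sum $I$. Each is zero or a difference of two of the $P_k$. By Lemma~\ref{lem:limit}(ii), $[E_\nu]_{\tau'}\le C$ with $\tau'=c\tau\sqrt\gamma$.

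We have $\gamma P_k\le B_k\le P_k$ and $\sum_kw_kP_k=\sum_kt_k(P_k-P_{k-1})$. Therefore
\[
\tfrac\gamma2D\le B\le D ,
\]
and $H=D^{-1/2}BD^{-1/2}$ has spectrum in $[\gamma/2,1]$. If $\nu_*$ is the largest index with $E_{\nu_*}\ne0$, then also $2^{\nu_*}\le\|B^{-1}\|$. Define
\[
X_m=D^{-1/2}p_m(H)D^{-1/2},\qquad p_m(t)=(1-q_m(t))/t .
\]
The matrix $W=H^{-1/2}D^{-1/2}B^{1/2}$ is orthogonal, and $B^{1/2}(B^{-1}-X_m)B^{1/2}=W^Tq_m(H)W$. The first bound in \eqref{eq:Xm} thus follows from \eqref{eq:cheb}.

For the second bound, note that $B_kE_\mu=E_\mu B_k=0$ whenever $t_k>2^{-\mu}$. Hence $BE_\mu=F_\mu E_\mu$ and $E_\mu B=E_\mu F_\mu$, where
\[
F_\mu=\sum_{k:\ t_k\le2^{-\mu}}w_kB_k,\qquad [F_\mu]_{\tau'}\le36\cdot2^{-\mu} .
\]
The blocks $H_{\nu\mu}=E_\nu HE_\mu=2^{(\nu+\mu)/2}E_\nu F_{\max(\nu,\mu)}E_\mu$ therefore satisfy
\[
[H_{\nu\mu}]_{\tau'}\le C2^{-|\nu-\mu|/2},\qquad\text{so that}\qquad \sum_\mu[H_{\nu\mu}]_{\tau'}\le C\quad\text{for every }\nu .
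\]
For $r\ge0$, orthogonality of the $E_\nu$ gives
\[
D^{-1/2}H^rD^{-1/2}=\sum_{0\le\nu_0,\dots,\nu_r\le\nu_*}2^{(\nu_0+\nu_r)/2}E_{\nu_0}H_{\nu_0\nu_1}\cdots H_{\nu_{r-1}\nu_r} .
\]
Bound $2^{\nu_r/2}$ by $2^{\nu_*/2}$, and sum successively over $\nu_r,\dots,\nu_0$. This yields
\[
[D^{-1/2}H^rD^{-1/2}]_{\tau'}\le C^{r+1}2^{\nu_*}\le C^{r+1}\|B^{-1}\| .
\]
We have $X_0=0$. For $m\ge1$, the polynomial $p_m$ has degree $m-1$, and the absolute values of its coefficients sum to at most $14^m$. This proves \eqref{eq:Xm}. The last assertion follows from Lemma~\ref{lem:limit}(i) with $\mu=2\|B^{-1}\|$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $A$ be linear, and let $A(\sigma)$ be s.p.d.\ with condition number $\kappa$. Suppose that $\sigma$ has gap $\gamma$ and radius $R$. Then, for every $j\ge1$, the subspace solution from $CK_j$, $CK^1_j$ or $CK_j^2$ satisfies
\[
\|x(\sigma)-\hat x_j(\sigma)\|_{A(\sigma)}\le\Big(6e^{-c\gamma j}+\eta_j\kappa e^{-c\sqrt\gamma j}\Big)\|x(\sigma)\|_{A(\sigma)} .
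\]
Here $c>0$ is absolute and $\eta_j$ is given by \eqref{eq:eta}. In particular, $\eta_j\le2$ if
\begin{equation}\label{eq:tol}
\sum_{k=1}^{j-1}\delta_kR^k\le e^{-j}\|b\| .
\end{equation}
\end{theorem}

\begin{proof}
The layers are letters, so Lemma~\ref{lem:inverse} applies to $B=A(\sigma)$ with $\tau=1$. Insert $y=X_mb$ in \eqref{eq:best} and use Lemma~\ref{lem:dist}. The relative error is at most
\[
2e^{-m\sqrt\gamma}+\eta_j\kappa C^me^{-c_0\sqrt\gamma j}
\]
with an absolute $c_0>0$. Choose $m=\lfloor c_1\sqrt\gamma j\rfloor$, with $c_1$ so small that $C^m\le e^{c_0\sqrt\gamma j/2}$. The first term is then at most $2e\cdot e^{-c_1\gamma j}$.
\end{proof}

\subsection{Sharpness}

Let $j_*(\kappa,\gamma,\eps)$ be the least $j$ such that the subspace solution from $CK_j$ has relative error at most $\eps$ in the $A(\sigma)$-norm for all $n$, $s$, $A$, $b$ and all $\sigma$ with gap $\gamma$ and condition number at most $\kappa$. The first example below uses the classical observation that products of banded matrices propagate at finite speed; compare \cite{DMS}.

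\begin{theorem}\label{thm:sharp}
Let $\kappa\ge6$, $0<\gamma\le1/16$ and $0<\eps\le1/4$. Then $j_*(\kappa,\gamma,\eps)$ lies between two absolute positive multiples of
\[
\min\Big\{\sqrt\kappa\,\log\frac1\eps,\ \ \frac1\gamma\log\frac1\eps+\frac1{\sqrt\gamma}\log\kappa\Big\} .
\]
The lower bound already holds for partitions of the identity with $s\le3$ and $\sigma\ge0$.
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{eq:old} with $tol=0$ and Theorem~\ref{thm:main}. For the lower bound, put $j=j_*$.

\emph{Dependence on $\eps$.} Define $g\in(0,1]$ by $g^2=\max\{6\gamma,\sqrt{6/\kappa}\}$. On vectors with coordinates $u_0,\dots,u_r,v_0,\dots,v_{r-1}$, let $6A_1$ and $6A_2$ be the matrices of the quadratic forms
\[
\sum_{k<r}(u_{k+1}-u_k-gv_k)^2\qquad\text{and}\qquad g^2\sum_{k\le r}u_k^2+\sum_{k<r}v_k^2 .
\]
We have $6A_1=Y^TY$, where $YY^T$ is $g^2I$ plus a second difference matrix with spectrum in $[0,4]$. Hence the nonzero eigenvalues of $6A_1$ lie in $[g^2,5]$. The eigenvalues of $6A_2$ lie in $[g^2,1]$. Thus $A_3=I-A_1-A_2$ completes a partition of the identity.

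Take $\sigma=(6/g^2,6,0)$. By \eqref{eq:cake} it has gap $g^2/6\ge\gamma$. The spectrum of $A(\sigma)$ lies in $[g^2,6/g^2]$, so its condition number is at most $\kappa$.

Define $\alpha>0$ by $\cosh\alpha=1+g^4$, so that $\alpha\le\sqrt2g^2$. Let $x$ have the coordinates $u_k=e^{-\alpha k}$ and $v_k=(u_{k+1}-u_k)/(2g)$, and put $b=A(\sigma)x$. The $v$-coordinates of $b$ vanish. For $0<k<r$ its $u_k$-coordinate is
\[
\frac{2u_k-u_{k-1}-u_{k+1}}{2g^2}+g^2u_k=0 .
\]
So $b$ is supported at $u_0$ and $u_r$. Each $A_i$ couples only coordinates within a common triple $(u_k,v_k,u_{k+1})$. Every member of $CK_j$ therefore has zero $u_k$-coordinate for $j\le k\le r-j$. Using $(1-e^{-\alpha})^2\le2g^4$, we obtain
\[
\|x-\hat x_j\|^2_{A(\sigma)}\ge g^2\sum_{k=j}^{r-j}e^{-2\alpha k},\qquad \|x\|_{A(\sigma)}^2\le2g^2\sum_{k\ge0}e^{-2\alpha k} .
\]
Letting $r\to\infty$ gives $\eps\ge e^{-\alpha j}/\sqrt2$. Hence
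\begin{equation}\label{eq:low1}
j\ge c\min\{\sqrt\kappa,1/\gamma\}\log(1/\eps).
\end{equation}
This proves the theorem if $\kappa\le\gamma^{-2}$.

\emph{Dependence on $\kappa$.} Let $\kappa\ge\gamma^{-2}$. Let $t_0,\dots,t_j$ be the extremal points of $\mathsf T_j$ transferred to $[\gamma,1]$, and let $l_k$ be their Lagrange polynomials. The signs of $l_k(0)$ alternate, so
\[
\Theta:=\sum_k|l_k(0)|=\mathsf T_j\Big(\frac{1+\gamma}{1-\gamma}\Big)\le e^{3j\sqrt\gamma} .
\]
Take $A_1=\diag(0,t_0,\dots,t_j)$, $A_2=I-A_1$ and $\sigma=(\kappa,1)$. This parameter has gap $\gamma$. The first diagonal entry of $A(\sigma)$ is $1$, and the others lie in $[\gamma\kappa,\kappa]$.

Let $b=(1,\beta_0,\dots,\beta_j)$ with $\beta_k^2=|l_k(0)|/\Theta$. Then $\hat x_j=p(A_1)b$ for a polynomial $p$ of degree less than $j$, and $\|\hat x_j\|_{A(\sigma)}\le\|x\|_{A(\sigma)}\le\sqrt2$. The first coordinate of the error gives $|1-p(0)|\le\sqrt2\eps<1/2$. By interpolation and the Cauchy--Schwarz inequality,
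\[
\frac12\le|p(0)|\le\Theta\Big(\sum_k\beta_k^2p(t_k)^2\Big)^{1/2}\le\Theta\sqrt{\frac2{\gamma\kappa}} .
\]
Since $\kappa\ge\gamma^{-2}\ge256$, we get $\Theta^2\ge\gamma\kappa/8\ge\kappa^{1/8}$. Thus $j\ge\log\kappa/(48\sqrt\gamma)$. Together with \eqref{eq:low1}, this completes the proof.
\end{proof}

\section{Piecewise constant material parameter}\label{sec:board}

We now work in the setting of Section~\ref{sec:fem}, with $R=\sqrt s$. Every $A_J$ is a letter. For a general set of cells $J$, however, the gap of $A_J$ can deteriorate as $N$ grows. We repair this by adding a matrix of rank one to each $A_i$, and we show that the CK subspaces can undo the modification. The modification is used only in the analysis.

Distances in $\R^d$ are taken in the maximum norm. A \emph{lattice cube} is an open cube in $\Omega$ made of cells. It is \emph{admissible} if its side is at most twice its distance from $\partial\Omega$. A cell is \emph{interior} if it does not touch $\partial\Omega$. Interior cells are admissible.

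\subsection{Local projections and coarse matrices}

\begin{lemma}\label{lem:local}
The matrix $A_J$ has gap $c$ in the following two cases.
\begin{itemize}
\item[(i)] $J$ consists of the cells outside $\omega$, where $\omega$ is a lattice cube, or a lattice cube of side $2$ with one closed cell removed. Then $\ker A_J$ consists of the functions that vanish outside $\omega$.
\item[(ii)] $J$ consists of the cells in an admissible cube $Q$. Then $\ker A_J$ consists of the functions that are constant on $Q$.
\end{itemize}
In both cases the orthogonal projection $P$ onto $\ker A_J$ satisfies $[P]_{\tau_0}\le C$, with a constant $\tau_0>0$.
\end{lemma}

\begin{proof}
Let $u\in V_{FE}$ be extended by zero. In case (i), the exterior of $\omega$ is connected, which identifies the kernel. Apply Sobolev extension and Poincar\'e's inequality on a shell around $\omega$. This gives $w$ with $w=u$ outside $\omega$ and $\|\nabla w\|_{L^2}^2\le Cu^TA_Ju$. The constant is scale invariant, and $w\in H_0^1(\Omega)$.

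In case (ii), let $t$ be the side of $Q$. Subtract from $u|_Q$ its mean, extend the result, and cut it off within distance $t/2$ of $Q$. This gives $w\in H^1_0(\Omega)$ with the same bound.

In both cases (F1) verifies \eqref{eq:crit}, and Lemma~\ref{lem:limit}(ii) gives the last assertion.
\end{proof}

For admissible $Q$, let $Z_Q\subset V_{FE}$ consist of the functions that vanish on $Q$. Let $\phi_Q\in V_{FE}$ be the function of least norm that equals $1$ on $Q$. The kernel in Lemma~\ref{lem:local}(ii) is the orthogonal sum $Z_Q\oplus\spn\{\phi_Q\}$, and we denote its projection by $\Pi_Q$. For an interior cell $Q=\Omega_i$ we write $Z_i$, $\phi_i$ and $\Pi_i$, and put
\[
\psi_i=\phi_i/\|\phi_i\|,\qquad \Phi_i=\psi_i\psi_i^T .
\]
A cut-off function with (F1), and (F4), give respectively
\begin{equation}\label{eq:cap}
\|\phi_Q\|^2\le CN,\qquad \|\phi_i\|^2\ge c/\ell_N .
\end{equation}

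\begin{lemma}\label{lem:rankone}
Every interior cell satisfies $[\Phi_i]_{\tau_1}\le C$, where $\tau_1=c\ell_N^{-2}$.
\end{lemma}

\begin{proof}
The matrix $\Phi_i$ is $\Pi_i$ minus the projection onto $Z_i$, so it suffices to treat the latter. We use an additive Schwarz operator on a Whitney-type cover. Put $\rho(\xi)=1+\dist(\xi,\Omega_i)$.

For each $t\in\{1,2,4,\dots\}$ with $2t\le N$, consider the lattice cubes of side $2t$ whose lower corners have all coordinates of the form $\min\{mt,N-2t\}$, $m=0,1,\dots$. These cubes have bounded overlap. For every $\xi\in\overline\Omega$, one of them satisfies $\dist(\xi,\Omega\setminus Q)\ge t/2$. Let $\mathcal W$ consist of those cubes, for all $t$, for which
\[
\dist(Q,\Omega_i)\le6t,\qquad\text{and}\qquad \dist(Q,\Omega_i)\ge t\ \text{ if }t\ge2 .
\]
There are at most $C\ell_N$ such cubes. On each of them $t\le\rho\le9t$, so $\mathcal W$ has bounded overlap.

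Given $\xi$, take the least dyadic $t\ge1$ with $\dist(\xi,\Omega_i)<6t$. If $t\ge2$, this distance is at least $3t$. Hence $2t\le N$, and the cube of side $2t$ selected above for $\xi$ belongs to $\mathcal W$. The $1$-Lipschitz functions $w_Q=\dist(\cdot,\Omega\setminus Q)$ therefore satisfy $\sum_{Q\in\mathcal W}w_Q\ge\rho/14$. It follows that $\theta_Q=w_Q/\sum_{Q'\in\mathcal W}w_{Q'}$ is a partition of unity with $|\nabla\theta_Q|\le C/\rho$.

Let $P_Q$ be the orthogonal projection onto the functions that vanish outside $Q\setminus\overline{\Omega_i}$, and put $\Psi=\sum_{Q\in\mathcal W}P_Q$. Then $\range\Psi\subset Z_i$. By Lemma~\ref{lem:local}(i), $[\Psi]_{\tau_0}\le C\ell_N$. Since $\|P_Qu\|\le\|\nabla u\|_{L^2(Q)}$, bounded overlap gives $\Psi\le C_1I$ with a constant $C_1\ge1$.

For $u\in Z_i$, the functions $u_Q=I_h(\theta_Qu)$ lie in $\range P_Q$ and sum to $u$. Apply (F2), and then (F4) on $O(\ell_N)$ cubes of dyadic sizes centred at $\Omega_i$. This gives
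\[
\sum_Q\|u_Q\|^2\le C\|u\|^2+C\int_\Omega\frac{u^2}{\rho^2}\le C\ell_N^2\|u\|^2 .
\]
Consequently,
\[
\|u\|^2=\sum_Q(P_Qu)^Tu_Q\le C\ell_N(u^T\Psi u)^{1/2}\|u\| .
\]
Thus $\Psi/C_1$ has range $Z_i$ and gap $c\ell_N^{-2}$. Lemma~\ref{lem:limit}(ii) applies with $\tau'=c/(\ell_N\log(C\ell_N))\ge c\ell_N^{-2}$.
\end{proof}

Let $U$ be the matrix whose columns are the $\psi_i$ of the interior cells. If there are none, terms containing $U$ are omitted below.

\begin{lemma}\label{lem:coarse}
Every square matrix $M$ of matching size satisfies
\[
[UMU^T]_{\tau_1}\le\exp(C\ell_N^2)\|M\| .
\]
\end{lemma}

\begin{proof}
Let $\Omega_i$ and $\Omega_l$ lie in a common admissible cube $Q$. We have $\phi_l\perp Z_l\supset Z_Q$ and $\phi_Q-\phi_l\in Z_l$. Hence $\phi_Q^T\phi_l=\|\phi_l\|^2$ and $\Pi_Q\phi_l=\|\phi_l\|^2\|\phi_Q\|^{-2}\phi_Q$. The same holds for $i$, and so
\[
\Phi_i\Pi_Q\Phi_l=\frac{\|\phi_i\|\,\|\phi_l\|}{\|\phi_Q\|^2}\,\psi_i\psi_l^T .
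\]
By \eqref{eq:cap} and the two preceding lemmas, $[\psi_i\psi_l^T]_{\tau_1}\le CN^2$.

Any two interior cells are joined by a chain of $O(\ell_N)$ such pairs. To see this, take a cell at distance $r\ge1$ from $\partial\Omega$. If $N\le4r$, then $(r,N-r)^d$ is admissible and contains both this cell and a fixed cell at maximal distance from $\partial\Omega$. If $N>4r$, move each coordinate of the lower corner of the cell to the nearest point of $[2r,N-1-2r]$. Each coordinate moves by at most $r$. The old and new cells thus lie in a lattice cube of side $r+1$ inside $(r,N-r)^d$, which is admissible. The new cell is at distance at least $2r$ from $\partial\Omega$, so the process ends after $O(\ell_N)$ steps.

Since $(\psi_i\psi_k^T)(\psi_k\psi_l^T)=\psi_i\psi_l^T$, multiplication along the chain gives $[\psi_i\psi_l^T]_{\tau_1}\le\exp(C\ell_N^2)$ for all interior $i$ and $l$. It remains to sum over the at most $s^2$ entries of $M$.
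\end{proof}

\subsection{Error estimate}

Put $\Phi_i=0$ for the cells that touch $\partial\Omega$, and define
\[
\tilde A_i=A_i+\Phi_i,\qquad G=\sum_i\tilde A_i=I+UU^T,\qquad B_J=G^{-1/2}\Big(\sum_{i\in J}\tilde A_i\Big)G^{-1/2} .
\]

\begin{lemma}\label{lem:gap}
For every set of cells $J$, the matrix $B_J$ has gap $c\ell_N^{-1}\ell_h^{-2}$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:equiv}
c\ell_N^{-1}\|u\|^2_{H^1(\Omega_i)}\le u^T\tilde A_iu\le C\|u\|^2_{H^1(\Omega_i)} .
\end{equation}
A cell that touches $\partial\Omega$ has a whole side on $\partial\Omega$, so \eqref{eq:equiv} follows from Friedrichs' inequality. For an interior cell, Lemma~\ref{lem:local}(ii) shows that $\tilde A_i$ has kernel $Z_i$ and gap $c$. Hence $u^T\tilde A_iu$ is comparable to
\[
\dist(u,Z_i)^2=\min\{\|v\|^2:v\in V_{FE},\ v=u\text{ on }\Omega_i\} .
\]
The lower bound in \eqref{eq:equiv} now follows from (F4). The upper bound follows from Sobolev extension, a cut-off and (F1).

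Given $u$, let $v=u$ on the cells in $J$. On the other cells let $v=\sum_\Gamma v_\Gamma$, with $v_\Gamma$ from (F3), where $\Gamma$ runs once through all vertices, edges and faces of cells in $J$. The two definitions agree at common nodes, so $v\in V_{FE}$.

Each $v_\Gamma$ is supported in the cells adjacent to $\Gamma$ and vanishes on a side of each of them. Friedrichs' inequality, (F3) and \eqref{eq:equiv} give
\[
v^TGv\le C\|v\|^2_{H^1(\Omega)}\le C\ell_h^2\sum_{i\in J}\|u\|^2_{H^1(\Omega_i)}\le C\ell_N\ell_h^2\sum_{i\in J}u^T\tilde A_iu .
\]
Also $\tilde A_i(u-v)=0$ for $i\in J$, and $0\le B_J\le I$. Thus \eqref{eq:crit} holds for $B_J$ with the vectors $G^{1/2}u$ and $G^{1/2}v$.
\end{proof}

\begin{theorem}\label{thm:board}
In the setting of Section~\ref{sec:fem}, let $b\neq0$ be arbitrary and let $\eta_j$ be given by \eqref{eq:eta} with $R=\sqrt s$. For all $j\ge1$ and $\sigma\in[1,a]^s$, the subspace solution from $CK_j$, $CK_j^1$ or $CK^2_j$ satisfies
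\[
\|x(\sigma)-\hat x_j(\sigma)\|_{A(\sigma)}\le\eta_j\,a^3\exp\Big(C\ell_N^2-\frac{cj}{\ell_N^5\ell_h^2}\Big)\|x(\sigma)\|_{A(\sigma)} .
\]
The constants depend only on the shape regularity and quasi-uniformity of the mesh.
\end{theorem}

\begin{proof}
We have $G^{-1/2}=I+Uf(U^TU)U^T$, where $f(t)=((1+t)^{-1/2}-1)/t$ is extended continuously to $t=0$ and $|f|\le1/2$ on $[0,\infty)$. By Lemma~\ref{lem:coarse}, both $[G^{-1/2}]_{\tau_1}$ and $[B_J]_{\tau_1}$ are at most $\exp(C\ell_N^2)$. Since $\|B_J\|\le1$, Lemma~\ref{lem:interp} gives
\[
[B_J]_{\tau_2}\le36,\qquad \tau_2=c\ell_N^{-4} .
\]

Let $\tilde A=\sum_i\sigma_i\tilde A_i$ and $B=G^{-1/2}\tilde AG^{-1/2}$, so that $B\ge I$. The matrices $B_{\{i\}}$ form a partition of the identity. By \eqref{eq:cake} and Lemma~\ref{lem:gap}, $B$ has a layered decomposition with layers $B_J$ and gap $c\ell_N^{-1}\ell_h^{-2}$. Lemma~\ref{lem:inverse} gives $[B^{-1}]_{\tau_3}\le C$ with $\tau_3=c\ell_N^{-5}\ell_h^{-2}$. Therefore
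\[
[\tilde A^{-1}]_{\tau_3}=[G^{-1/2}B^{-1}G^{-1/2}]_{\tau_3}\le\exp(C\ell_N^2).
\]

It remains to remove the modification. We have $\tilde A=A(\sigma)+U\Sigma U^T$, where $\Sigma$ is the diagonal matrix of the interior $\sigma_i$. Two applications of the resolvent identity give
\[
A(\sigma)^{-1}=\tilde A^{-1}+\tilde A^{-1}UMU^T\tilde A^{-1},\qquad M=\Sigma+\Sigma U^TA(\sigma)^{-1}U\Sigma .
\]
Here $\|M\|\le a+sa^2$. By Lemma~\ref{lem:coarse}, $[A(\sigma)^{-1}]_{\tau_3}\le a^2\exp(C\ell_N^2)$. The theorem follows from \eqref{eq:best} with $y=x(\sigma)$, Lemma~\ref{lem:dist} and $\|A(\sigma)\|\le a$.
\end{proof}

\begin{remark}
No comparison with CG can give this result. If each cell contains an interior node, then each $\sigma_i$ is an eigenvalue of $A(\sigma)$. For $a>1$ and $j<s$, place $j+1$ of the $\sigma_i$ at the Chebyshev extremal points of $[1,a]$. For a suitable $b$, the $j$th CG iterate then has relative error $1/\mathsf T_j(\frac{a+1}{a-1})$ \cite{Gr}. Hence CG needs at least $c\min\{s,\sqrt a\}$ steps in the worst case to halve the error.
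\end{remark}

\section{Computational considerations}\label{sec:comp}

\subsection{Choice of the cut-off tolerances}

For a partition of the identity, \eqref{eq:tol} holds with the constant tolerance
\begin{equation}\label{eq:delta}
\delta_k=\delta=j^{-1}(e\sqrt s)^{-j}\|b\| .
\end{equation}
For fixed $\gamma$ and $s$, Theorem~\ref{thm:main} therefore gives accuracy $\eps$ with $\delta/\|b\|$ bounded below by a power of $\eps/\kappa$.

In the same setting, the tolerance conditions of \cite{AH} force $\delta(2^j-1-j)\le tol$. This is because $\|\sigma\|\ge\|A(\sigma)\|$ and the CG polynomial has all its roots in $(0,\|A(\sigma)\|]$. At the order required by \eqref{eq:old}, those tolerances are exponentially small in $\sqrt\kappa$.

\subsection{Dimension of the approximate subspaces}

The matrix $L_k$ has $s^k$ columns, so a bound on the order does not by itself give a useful bound on the dimension. We supply one for the planar checkerboard.

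We use the following case of a theorem of Faustmann, Melenk and Praetorius \cite[Theorem 2.4 of the arXiv version]{FMP}. Let $\mathsf K_{\circ\circ}$ be the nodal Dirichlet stiffness matrix of a unit square. Take two sets of nodes whose basis functions are supported in two squares, and suppose that the diameters of the squares are at most a fixed multiple of their distance. Then, for each $m\ge1$, the corresponding block of $\mathsf K_{\circ\circ}^{-1}$ has an approximation of rank at most $Cm^3$ with error at most $Ch^{-2}2^{-m}$.

\begin{lemma}\label{lem:sv}
In the setting of Section~\ref{sec:fem}, let $d=2$, $k\ge1$, $0<\zeta\le1/2$ and $\Lambda=2N/h$. Then at most $Csk\ell_h\log^3(\Lambda/\zeta)$ singular values of $L_k$ exceed $\zeta(2\sqrt s)^k\|b\|$.
\end{lemma}

\begin{proof}
Use the nodal basis functions for the nodes inside cells. For the nodes on cell boundaries, use their extensions of least norm into the cells. Group this basis by cells, open edges and vertices; there are $O(s)$ groups. Let $K_i$ be the matrix of $\int_{\Omega_i}\nabla u\cdot\nabla v$ in this basis, and let $K_i^0$ be its block diagonal part. Put $K=\sum_iK_i$ and $K^0=\sum_iK_i^0$. In these coordinates $A_i$ is represented by $K^{-1}K_i$. By inverse estimates and Friedrichs' inequality, the matrices $K$, $K^0$ and their inverses have norms at most $\Lambda^C$.

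\emph{Off-diagonal blocks.} The nonzero blocks of $K_i-K_i^0$ couple only edges and vertices of $\Omega_i$. Those involving a vertex have rank at most one. The block of two distinct edges $\Gamma$ and $\Gamma'$ is
\[
\mathsf K_{\Gamma\Gamma'}-\mathsf K_{\Gamma\circ}\mathsf K_{\circ\circ}^{-1}\mathsf K_{\circ\Gamma'} ,
\]
where $\mathsf K$ is the nodal stiffness matrix of the cell. The first term has $O(1)$ nonzero entries. The second involves only entries of $\mathsf K_{\circ\circ}^{-1}$ for pairs of nodes within distance $h$ of $\Gamma$ and $\Gamma'$, respectively.

Partition these pairs by a quadtree, stopping at size $Ch$. A block consists of two dyadic squares of equal size that do not touch, but whose parents touch. If $\Gamma$ and $\Gamma'$ meet at a vertex, a pair of nodes at distance $O(t)$ lies within $O(t+h)$ of that vertex. If the edges are opposite, the distance is at least $1-2h$. Hence there are $O(1)$ blocks of each size, and $O(1)$ pairs remain at the end.

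Apply the cited theorem to these $O(\ell_h)$ blocks. For any fixed $C_2$, we obtain matrices $F_i$ with the block pattern of $K_i-K_i^0$ such that
\[
\|K_i-K_i^0-F_i\|\le\zeta\Lambda^{-C_2} ,
\]
and every block of $F_i$ has rank at most $r=C\ell_h\log^3(\Lambda/\zeta)$.

\emph{A perturbed family.} Define $A_i'$ by its coordinate representation
\[
(K^0)^{-1}K_i^0+(K^0)^{-1}\Big(F_i-\sum_lF_lK^{-1}K_i\Big).
\]
If every $F_l$ were equal to $K_l-K_l^0$, this would be $K^{-1}K_i$. Hence $\|A_i-A_i'\|\le\zeta$ when $C_2$ is large enough.

The $F_l$ together have $O(1)$ nonzero blocks in each block row. So the second term above has its range in a direct sum $\bigoplus_\Gamma\mathcal U_\Gamma$ over the groups, where $\mathcal U_\Gamma$ is independent of $i$ and has dimension at most $Cr$. Enlarge each $\mathcal U_\Gamma$ by the corresponding component of $b$.

The first term, $(K^0)^{-1}K_i^0$, is block diagonal. On a cell or vertex group it is a multiple of the identity. On an edge group it equals $0$, $Y_\Gamma$ or $I-Y_\Gamma$ for a single matrix $Y_\Gamma$, because only two cells contribute. Put $Y_\Gamma=0$ on the other groups. By induction, all vectors $A'_{i_k}\cdots A'_{i_1}b$ lie in
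\[
\mathcal Y=\bigoplus_\Gamma\big(\mathcal U_\Gamma+Y_\Gamma\mathcal U_\Gamma+\dots+Y_\Gamma^k\mathcal U_\Gamma\big),\qquad \dim\mathcal Y\le Cskr .
\]
Each of the $s^k$ columns of $L_k$ is within $((1+\zeta)^k-1)\|b\|\le2^k\zeta\|b\|$ of $\mathcal Y$. Thus $L_k$ is within $\zeta(2\sqrt s)^k\|b\|$ of a matrix of rank at most $\dim\mathcal Y$.
\end{proof}

\begin{theorem}\label{thm:dim}
In the setting of Section~\ref{sec:fem}, let $0<\eps\le1/2$. Take
\[
j=\big\lceil C\ell_N^5\ell_h^2\big(\ell_N^2+\log(a/\eps)\big)\big\rceil
\]
with a sufficiently large constant $C$, and use the tolerance \eqref{eq:delta}. Then the subspace solutions from $CK_j^1$ and $CK_j^2$ have relative error at most $\eps$ in the $A(\sigma)$-norm for all $\sigma\in[1,a]^s$. If $d=2$, both spaces have dimension at most $Cs\,j^5\ell_N^3\ell_h$.
\end{theorem}

\begin{proof}
The error bound follows from Theorem~\ref{thm:board}, since $\eta_j\le2$.

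For $d=2$, apply Lemma~\ref{lem:sv} with $\zeta=\delta/(2(2\sqrt s)^j\|b\|)$. Then $\log(\Lambda/\zeta)\le Cj\ell_N$. For each $k<j$, at most $Csj^4\ell_N^3\ell_h$ singular values of $L_k$ are therefore at least $\delta$. Summing over $k$ bounds $\dim CK_j^1$.

Truncation is multiplication from the right by an orthogonal projection, and $L(YZ)=L(Y)(I\otimes Z)$. By induction, $L(\widehat L_{k-1})=L_kZ_k$ for some $Z_k$ with $\|Z_k\|\le1$. Its singular values do not exceed those of $L_k$, so the same bound holds for $CK_j^2$.
\end{proof}

\section{Conclusions}\label{sec:con}

For parameters with a fixed gap, the order of a compound Krylov subspace needs to grow only logarithmically with the condition number. Theorem~\ref{thm:sharp} shows that the resulting dependence on $\kappa$, $\gamma$ and $\eps$, combined with the CG bound, is optimal in the worst case for the exact subspaces. For scalar checkerboard coefficients on quasi-uniform meshes, logarithmic dependence on the contrast holds for every arrangement of the conductivities.

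The estimates are asymptotic. We have not optimised the constants or the powers of logarithms in Sections~\ref{sec:board} and~\ref{sec:comp}, and they do not account quantitatively for the accuracy observed at order five in \cite{AH}. The analysis covers the subspaces in the theorems of \cite{AH}, but not the simplified projected recursion used there to implement the second kind. Purely exponential decay of the singular values, and a dimension bound in three dimensions, are not proved here.

\begin{thebibliography}{99}
\bibitem{AH} A.~Autio and A.~Hannukainen, \emph{Compound Krylov subspace methods for parametric linear systems}, arXiv:2109.12206, 2021.
\bibitem{AH2} A.~Autio and A.~Hannukainen, \emph{A subspace method based on the Neumann series for the solution of parametric linear systems}, Comput. Math. Appl. 178 (2025), 1--18.
\bibitem{BC} M.~Bachmayr and A.~Cohen, \emph{Kolmogorov widths and low-rank approximations of parametric elliptic PDEs}, Math. Comp. 86 (2017), 701--724.
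\bibitem{BK} N.~S. Bakhvalov and A.~V. Knyazev, \emph{Fictitious domain methods and computation of homogenized properties of composites with a periodic structure of essentially different components}, in Numerical Methods and Applications, CRC Press, 1994.
\bibitem{BV} E.~Y. Bobrovnikova and S.~A. Vavasis, \emph{Accurate solution of weighted least squares by iterative methods}, SIAM J. Matrix Anal. Appl. 22 (2001), 1153--1174.
\bibitem{BPS} J.~H. Bramble, J.~E. Pasciak and A.~H. Schatz, \emph{The construction of preconditioners for elliptic problems by substructuring. I}, Math. Comp. 47 (1986), 103--134.
\bibitem{CDDS} A.~Cohen, W.~Dahmen, M.~Dolbeault and A.~Somacal, \emph{Reduced order modeling for elliptic problems with high contrast diffusion coefficients}, arXiv:2304.10971, 2023.
\bibitem{DMS} S.~Demko, W.~F. Moss and P.~W. Smith, \emph{Decay rates for inverses of band matrices}, Math. Comp. 43 (1984), 491--499.
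\bibitem{FMP} M.~Faustmann, J.~M. Melenk and D.~Praetorius, \emph{$\mathcal H$-matrix approximability of the inverses of FEM matrices}, Numer. Math. 131 (2015), 615--642; arXiv:1308.0499.
\bibitem{GKK} Y.~Gorb, V.~Kramarenko and Y.~Kuznetsov, \emph{Preconditioned iterative methods for diffusion problems with high-contrast inclusions}, arXiv:1808.00627, 2018.
\bibitem{Gr} A.~Greenbaum, \emph{Comparison of splittings used with the conjugate gradient algorithm}, Numer. Math. 33 (1979), 181--193.
\bibitem{GRS} C.~Greif, T.~Rees and D.~B. Szyld, \emph{GMRES with multiple preconditioners}, SeMA J. 74 (2017), 213--231.
\bibitem{GK} K.~Gr\"ochenig and A.~Klotz, \emph{Noncommutative approximation: inverse-closed subalgebras and off-diagonal decay of matrices}, Constr. Approx. 32 (2010), 429--466.
\bibitem{HT} A.~Hannukainen and V.~Toresen, \emph{A priori error analysis for one-parameter Lagrange and POD reduced order methods}, arXiv:2609.34865, 2026.
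\bibitem{LZZ} Y.~Li, L.~T. Zikatanov and C.~Zuo, \emph{Reduced Krylov basis methods for parametric partial differential equations}, arXiv:2405.07139, 2024.
\bibitem{SZ} L.~R. Scott and S.~Zhang, \emph{Finite element interpolation of nonsmooth functions satisfying boundary conditions}, Math. Comp. 54 (1990), 483--493.
\bibitem{TW} A.~Toselli and O.~Widlund, \emph{Domain Decomposition Methods: Algorithms and Theory}, Springer, 2005.
\bibitem{VY} S.~A. Vavasis and Y.~Ye, \emph{A primal-dual interior point method whose running time depends only on the constraint matrix}, Math. Program. 74 (1996), 79--120.
\end{thebibliography}

\end{document}
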